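\documentclass[amsmath,amssymb]{revtex4}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Proof}{\noindent\textbf{Proof}\newline}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Relaxation in the whole ergodic regime of the analogical Hopfield
neural network.\\ Logarithmic Sobolev inequality and rapid mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dynamics of the Hopfield network with $N$ neurons, $p\sim\alpha N$
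independent standard Gaussian patterns and no external field. We prove that the
network is dynamically ergodic in the whole region $\beta(1+\sqrt\alpha)<1$, for
every $\alpha>0$. With probability tending to one, the entropy of the Boltzmann
state factorizes over the neurons, up to a constant independent of $N$. Hence the
Glauber dynamics has a bounded relaxation time, and it reaches equilibrium from
every initial configuration in $O(N\ln N)$ single-neuron updates. In the same
region the relaxation time is asymptotically at least
$(1-\beta)/(1-\beta(1+\sqrt\alpha))^2$, which diverges as the critical line of
Amit, Gutfreund and Sompolinsky is approached.
\end{abstract}

\maketitle

\section{Introduction}

A Hopfield network \cite{hopfield} can work as a memory only if its dynamics fails
to forget the initial configuration. According to Amit, Gutfreund and Sompolinsky
\cite{ags}, a network with storage level $\alpha$ and noise level $1/\beta$ forgets
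when
\begin{equation}\label{region}
\beta(1+\sqrt\alpha)<1 .
\end{equation}
This is called the ergodic region. Its rigorous study has mostly concerned the
statics. Talagrand \cite{tala} treated binary patterns. For Gaussian patterns (the
\emph{analogical} model), Barra and Guerra \cite{BG} obtained the annealed free
energy and its fluctuations in a part of (\ref{region}), and asked for a full
control of the ergodic phase. See \cite{BGG,CL} for later progress, and
\cite{CCM,ABCHIM} for the free energy at all temperatures.

These results do not say that the network is ergodic. Exponentially rare
configurations do not affect the free energy, and yet they could trap the
dynamics. Rapid mixing is known when the spectrum of the coupling matrix has width
less than one \cite{BB,EKZ,AJKPV}; see \cite{AKV} for an improved constant. Here
that criterion reads $\beta(1+\sqrt\alpha)^2<1$ for $\alpha\le1$, and
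$4\beta\sqrt\alpha<1$ for $\alpha\ge1$, so it misses the critical line at every
storage level. More is known for the Sherrington--Kirkpatrick (SK) model: mixing in
time $O(N\ln N)$ for $\beta<1/2$ \cite{wang}, weak Poincar\'e inequalities
\cite{DLSS,HLY}, and a spectral gap for all $\beta<1$ \cite{OAI}. The last result
is the closest to ours. It concerns independent couplings and does not cover the
Hebb matrix.

In this paper we prove ergodicity of the analogical model in all of
(\ref{region}). We obtain an entropy inequality with a constant independent of $N$.
This is stronger than a spectral gap, which alone would give a mixing time of
order $N^2$ instead of $N\ln N$.

We write the network as a bipartite system and reveal its Gaussian party gradually,
as in stochastic localization and the Polchinski flow \cite{CE,BBD,lehec}. The
drift of this process is compared with a solution of the Thouless--Anderson--Palmer
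(TAP) equations. That comparison originates in \cite{AMS,celentano}, and errors of
order one are obtained from the diagonal of a resolvent in \cite{DLSS}. Our counts
of TAP solutions descend from \cite{BM,CFM}. We also use Bolthausen's iteration
\cite{bolt} and locally stationary distributions \cite{LMRRW}. As far as we recall
its method, \cite{OAI} combines localization with a count of approximate TAP
solutions, with matrix estimates uniform over diagonal factors, and with a TAP
iteration started at a Gibbs sample. We claim no priority for these ideas. What we
add are the inequalities that make the scheme work for the Hebb matrix exactly up
to the critical line (section \ref{tap}), a calculus for the iteration in the
Gaussian variables (section \ref{meta}), and a backward estimate on the drift that
controls the entropy (section \ref{lsi}).

The paper is organized as follows. Section \ref{model} defines the model. Section
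\ref{gauss} introduces the Gaussian spins and the TAP equations, and section
\ref{main} states the results. Section \ref{matrix} contains the estimates on the
synaptic matrix. In section \ref{tap} we count TAP solutions, and in section
\ref{meta} we attach one to each nearly stationary distribution. The proofs are
completed in section \ref{lsi}, and section \ref{concl} lists what remains open.

\section{Definition of the model}\label{model}

The neurons are $\sigma_i=\pm1$, $i\le N$. The patterns $\xi_i^\mu$, $\mu\le p$,
are independent unit Gaussians, and $p/N\to\alpha\in(0,\infty)$. The Hamiltonian is
\[
H_N(\sigma;\xi)=-\frac1N\sum_{\mu=1}^p\sum_{i<j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j .
\]
For $\beta>0$, let $A$ be the $N\times p$ matrix $A_{i\mu}=\sqrt{\beta/N}\,\xi_i^\mu$,
and let $J=AA^T$. The Boltzmann state $\omega$ has weights proportional to
$e^{-\beta H_N}$, that is to $\exp(\frac12\sigma\cdot J\sigma)$. With
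$b=\beta/(1-\beta)$, condition (\ref{region}) means $\beta<1$ and $\alpha b^2<1$.
It is assumed throughout.

A step of the Glauber dynamics picks a neuron uniformly and resamples it from
$\omega$, given the others. Let $t_{\rm mix}(\varepsilon)$ be the number of steps
needed to come within $\varepsilon$ of $\omega$ in total variation, from the worst
initial configuration. Put $\Ent_\omega F=\omega(F\ln F)-\omega(F)\ln\omega(F)$. Let
$\Ent_i$ and $\Var_i$ be the entropy and variance given all neurons except
$\sigma_i$. The relaxation time, in units of $N$ steps, is
\[
t_{\rm rel}=\sup_F\frac{\Var_\omega F}{\sum_i\omega(\Var_iF)} .
\]

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Functions and products of vectors
are taken componentwise, diagonal matrices are identified with vectors, and
$\av x=N^{-1}\sum_ix_i$. The centered Gaussian density with covariance $rI$ is
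$\gamma_r$. In formulas at finite $N$, $\alpha$ stands for $p/N$. Positive constants
$c,C$ depend only on $\alpha,\beta$ and on parameters already fixed, and $N$ is
large. ``With high probability'' means with probability tending to one over the
patterns.

\section{The role of the Gaussian spins and the TAP equations}\label{gauss}

The state $\omega$ is the $\sigma$-marginal of the bipartite measure proportional
to $e^{\sigma\cdot Az}\gamma_1(z)dz$, $z\in\R^p$. The other marginal is
\[
d\nu(z)\propto\prod_i\cosh\big((Az)_i\big)\,\gamma_1(z)\,dz .
\]
Given $z$, the neurons have a product law $\omega_z$. The following two-scale
argument, in the manner of \cite{BB}, lets us work with $\nu$ only.

\begin{proposition}\label{transfer}
If $\Ent_\nu f^2\le C_0\,\nu(|\nabla f|^2)$ for all Lipschitz $f$, then for all $F>0$
\[
\Ent_\omega F\le\big(1+\tfrac12C_0\|J\|\big)\sum_i\omega(\Ent_iF).
\]
\end{proposition}
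\Proof
Let $f^2(z)=\omega_z(F)$, so that $\Ent_\omega F=\nu(\Ent_{\omega_z}F)+\Ent_\nu f^2$.
We have $\nabla f^2=A^T\Cov_{\omega_z}(F,\sigma)$. Hoeffding's lemma and the entropy
inequality give $|\Cov_{\omega_z}(F,\sigma)|^2\le2f^2\Ent_{\omega_z}F$. Hence
$|\nabla f|^2\le\frac12\|J\|\Ent_{\omega_z}F$. Finally, entropy is subadditive under
the product law $\omega_z$, and removing $z$ from the conditioning increases each
mean conditional entropy. $\Box$
\medskip

Let $f$ be smooth, bounded above and away from zero, with bounded derivatives and
$\nu(f^2)=1$. Put $I(f)=4\nu(|\nabla f|^2)$. Draw $z$ from $f^2\nu$, and let $Y_t$,
$0\le t\le1$, be $tz$ plus an independent Brownian bridge. Call $P_f$ the law of
this path, $E_f$ its expectation and $\cF_t$ its filtration. We always write
$s=1-t$. Given $\cF_t$, the law of $z=Y_1$ is proportional to $f^2\nu_{t,Y_t}$, where
\[
d\nu_{t,Y}\propto e^{-V}dz,\qquad V(z)=\frac{|z-Y|^2}{2s}-\sum_i\ln\cosh(Az)_i .
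\]
The path is the F\"ollmer process of $f^2\nu$ \cite{lehec}. It solves
$dY=v^f_tdt+dW$, where $W$ is a $P_f$-Brownian motion and the drift is the
$P_f$-martingale
\begin{equation}\label{drift}
v_t^f=s^{-1}\big(E_f[z|\cF_t]-Y_t\big)=E_f\big[A^T\tanh(Az)+\nabla\ln f^2(z)\,\big|\,\cF_t\big].
\end{equation}
Since $dP_f/dP_1=f^2(Y_1)$, Girsanov's theorem gives
\begin{equation}\label{entropy}
\Ent_\nu f^2=\frac12E_f\int_0^1|v^f_t-v^1_t|^2dt .
\end{equation}

For $f=1$, the law of the neurons given $\cF_t$ has weights
$\exp(\frac s2\sigma\cdot J\sigma+\sigma\cdot AY_t)$, and $v^1_t$ is $A^T$ times
their mean. We approximate this mean through the TAP equations (see \cite{mezard}).
For $h\in\R^N$ set
\[
m=\tanh h,\quad D=\diag(1-m^2),\quad q=\av{m^2},\quad d=1-q,\quad
\kappa=1-s\beta d,\quad\rho=\frac{\alpha\beta s}{\kappa}.
\]
As a function of $(s,q)$, $\rho$ has derivatives $\rho_s=\alpha\beta/\kappa^2$ and
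$\rho_q=-\rho^2/\alpha$. Note that $\rho^2/\alpha\le\alpha b^2<1$. The TAP equations are
\[
\Phi_{t,Y}(h):=h+\rho m-sJm-AY=0 .
\]
The Jacobian matrix $M$ of $\Phi$ and its symmetrized form $S$ are
\[
M=I+BD,\qquad S=I+D^{1/2}BD^{1/2},\qquad B=\rho-sJ-\frac{2\rho^2}{\alpha}\frac{mm^T}N .
\]
When $S$ is invertible, so is $M$, and
\begin{equation}\label{inverse}
M^{-1}=I-BD^{1/2}S^{-1}D^{1/2},\qquad G:=DM^{-1}=(D^{-1}+B)^{-1}.
\end{equation}

We call $h$ \emph{$(c,\varepsilon)$-stable} at time $t$ if $S(h')\ge c$ whenever
$|h'-h|\le\varepsilon\sqrt N$. We always take $\varepsilon$ small compared with $c$.
Then, if $\|J\|\le C$,
\begin{equation}\label{isolation}
|h'-h|\le C|\Phi_{t,Y}(h')-\Phi_{t,Y}(h)|\qquad\text{for }|h'-h|\le\varepsilon\sqrt N .
\end{equation}
Indeed, the mean value theorem in each coordinate gives a point $\bar h$ of the same
ball with $\Phi(h')-\Phi(h)=M(\bar h)(h'-h)+O(\varepsilon|h'-h|)$.

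\section{The main results}\label{main}

In the three theorems the patterns are Gaussian, $\alpha,\beta>0$ are fixed, and
$\beta(1+\sqrt\alpha)<1$.

\begin{theorem}\label{thLSI}
There is $C=C(\alpha,\beta)$ such that, with high probability,
$\Ent_\nu f^2\le C\,\nu(|\nabla f|^2)$ for all Lipschitz functions $f$ on $\R^p$.
\end{theorem}

\begin{theorem}\label{thMix}
There is $C=C(\alpha,\beta)$ such that, with high probability,
\[
\Ent_\omega F\le C\sum_{i=1}^N\omega(\Ent_iF)\qquad\text{for all }F>0 .
\]
On the same event, $t_{\rm rel}\le C$ and
$t_{\rm mix}(\varepsilon)\le CN\ln(N/\varepsilon)$ for all $\varepsilon\in(0,1)$.
\end{theorem}

\begin{theorem}\label{thSlow}
For every $\varepsilon>0$, with high probability,
\[
t_{\rm rel}\ge\frac{1-\beta}{\big(1-\beta(1+\sqrt\alpha)\big)^2}-\varepsilon .
\]
\end{theorem}

Thus the constant in Theorem \ref{thMix} must diverge at the critical line. We make
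no claim on the line itself or beyond it.

\section{Estimates on the synaptic matrix}\label{matrix}

\begin{lemma}\label{edge}
Fix $t$, $h$ and $c'>0$. Let $0\le\Sigma\le I$ and $K\ge c'D^{-1}$ be deterministic
symmetric matrices, with $K-D^{-1}$ of rank at most two. Then, with probability at
least $1-e^{-cN}$,
\[
K+\rho\Sigma-s\Sigma^{1/2}J\Sigma^{1/2}\ge cD^{-1},
\]
where $c$ depends only on $\alpha,\beta,c'$.
\end{lemma}
\Proof
For small $s$ this follows from $\|J\|\le C$, so we may assume $s\ge c$. Let $\Theta$
be the maximum of $\sqrt s\,|A^T\Sigma^{1/2}x|$ over $x\cdot(K+\rho\Sigma)x\le1$. By
the Sudakov--Fernique inequality, with $g$ a standard Gaussian vector,
\[
\E\Theta\le\sqrt{s\beta}\;\E\max_x\big(\sqrt\alpha\,|\Sigma^{1/2}x|+N^{-1/2}g\cdot\Sigma^{1/2}x\big).
\]
For small $\eta>0$, apply Young's inequality to the two terms, with the quadratic
forms $(\rho+\eta)\Sigma$ and $K-\eta\Sigma$. Using interlacing to evaluate
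$\tr(K-\eta)^{-1}$, we get
\[
2\E\Theta\le1+s\beta\Big(\frac\alpha{\rho+\eta}+\Big\langle\frac D{1-\eta D}\Big\rangle\Big)+O(1/N).
\]
The bracket equals $1/(s\beta)$ at $\eta=0$. Its derivative there is
$\av{D^2}-\alpha/\rho^2\le1-1/(\alpha b^2)<0$. So $\E\Theta\le1-2c$, and Gaussian
concentration gives $\Theta\le1-c$ with the stated probability. $\Box$
\medskip

We need estimates that hold for all $h$ at once. A \emph{word} is a product of
letters $A$, $A^T$ and of $N\times N$ diagonal matrices. Its \emph{planar value} is a
sum over the non-crossing pairings of its letters. Each pairing is evaluated from the
inside out, replacing a paired $A^T\Lambda A$ by $\beta\av\Lambda$ and a paired
$AA^T$ by $\alpha\beta$. Put
\[
\Gamma=\frac{\rho_s}{1+\rho_q\av{D^2}},\qquad L=\rho d+\alpha\ln\kappa .
\]

\begin{lemma}\label{uniform}
Fix $c_0>0$. There are events $\cA_N$ of high probability on which
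$\|J\|\le\beta(1+\sqrt\alpha)^2+o(1)$ and the following hold, uniformly in $t$ and $h$
and with deterministic error bounds.
\begin{enumerate}
\item[(i)] If $S\ge c_0$, then $|\diag(M^{-1}JM^{-T})-\Gamma\mathbf 1|\le C$ and
$\tr GJ=N\alpha\beta d/\kappa+o(N)$.
\item[(ii)] For each $\iota>0$, $\frac12\ln\det(M^TM+\iota)\le N(L+C\iota)+o(N)$. In
particular $|\det M|\le e^{NL+o(N)}$.
\item[(iii)] For words of fixed length, uniformly over bounded diagonal factors, the
diagonal of an $N\times N$ word is at distance $o(\sqrt N)$ from its planar value. The
normalized trace of a $p\times p$ word is at distance $o(1)$ from its planar value.
\end{enumerate}
\end{lemma}
\Proof
Dropping the rank-one term of $B$ increases $S$, and changes the quantities in (i)
and (ii) by $O(1)$. We drop it in this proof.

\emph{Fixed $t$ and $h$.} By Lemma \ref{edge}, we may work on the event $S\ge c$,
$\|J\|\le C$. Let $\Lambda=(D^{-1}+\rho)^{-1}$ and $Q=(I-sA^T\Lambda A)^{-1}$. Then
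$I\le Q\le C$, and
\[
M^{-1}A=(I+\rho D)^{-1}AQ,\qquad G=\Lambda+s\Lambda AQA^T\Lambda .
\]
Let $a_i$ be the $i$-th row of $A$, and let $Q_i$ be $Q$ computed without that row. The
Sherman--Morrison formula gives $Qa_i=\vartheta_iQ_ia_i$, where
\[
\vartheta_i=(1-s\Lambda_i\,a_i\cdot Q_ia_i)^{-1}=1+s\Lambda_i\,a_i\cdot Qa_i\in[1,C].
\]
Write $\approx$ for equality up to an error $O(N^{-1/2})$ in every $L^n$ norm. Put
$g_j=\beta\tr Q^j/N$ for $j=1,2$. Since $a_i$ is independent of $Q_i$, we have
$a_i\cdot Q_i^ja_i\approx g_j$, and so $1/\vartheta_i\approx1-s\Lambda_ig_1$. Take the
trace of $Q=I+s\sum_i\Lambda_iQa_ia_i^T$, and of the same identity multiplied by $Q$.
This gives
\[
\phi(g_1)\approx\alpha\beta,\qquad\phi'(g_1)\approx g_1/g_2\ge c,\qquad\text{where }\
\phi(g)=g-\beta\Big\langle\frac{s\Lambda g}{1-s\Lambda g}\Big\rangle .
\]
At $\bar g=\alpha\beta/\kappa$ we have $\phi(\bar g)=\alpha\beta$ and
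$\phi'(\bar g)=\kappa(1+\rho_q\av{D^2})\ge c$. As $\phi$ is concave, $\phi'\ge c$ between
$g_1$ and $\bar g$. Therefore $g_1\approx\bar g$, $g_2\approx\Gamma$ and
$\vartheta_i\approx1+\rho D_i$. It follows that
\begin{equation}\label{fixed}
(M^{-1}JM^{-T})_{ii}\approx\Gamma,\qquad G_{ii}\approx D_i,\qquad N^{-1}\tr GJ\approx d\bar g .
\end{equation}
Also $N^{-1}\partial_s\ln\det M=N^{-1}(\rho_s\tr G-\tr GJ)\approx\partial_sL$. Integrating
from $s=0$ gives $\ln\det M=NL+o(N)$ in probability. Since $M^{-1}$ is bounded, (ii)
follows for fixed $t,h$. For fixed diagonal factors, Wick's formula shows that the
expected trace of a word is its planar value up to $O(1)$.

\emph{Uniformity.} Condition on the convex event $\|A\|\le C$, which preserves Gaussian
concentration. In (\ref{inverse}) replace $S^{-1}$ by $\chi(S)$, where $\chi$ is smooth
with compact support and $\chi(x)=1/x$ on $[\min(c,c_0),C]$. For $|\lambda|\le1$ let
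$X=\lambda\cdot\diag(M^{-1}JM^{-T})$. Regard $X$ as a process indexed by
$(s,D^{1/2},\lambda)$, with the metric $|\cdot|+\|\cdot\|+|\cdot|$. By the Fourier and
Duhamel formulas for $\chi(S)$, an increment of $X$ is a Lipschitz function of $A$ for
$\|\cdot\|_{\HS}$, with constant at most $C$ times the distance between the indices. So
the increments are sub-Gaussian, on the scale of $N^{-1/2}$ times that distance. The
index set has covering numbers at most $(C/\varepsilon)^{2N+1}$. Dudley's inequality
gives $\sup|X-\E X|\le C$ with high probability. With (\ref{fixed}), this proves the
first part of (i).

The remaining quantities are traces, each $C\sqrt N$-Lipschitz in $A$. A deviation
$\varepsilon N$ has probability at most $2e^{-c\varepsilon^2N^2}$, so a union bound over a
net of $e^{C_\varepsilon N}$ diagonal factors applies. For the diagonal in (iii), test the
word against one more bounded diagonal factor. $\Box$
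\medskip

From now on $A\in\cA_N$. We fix $s_0\in(0,1)$ so small that $s\|J\|\le1/2$ and
$S\ge1/2$ for all $h$ whenever $s\le s_0$.

\section{Counting the solutions of the TAP equations}\label{tap}

We first show that at $t=0$ there is no nontrivial solution, even an approximate one.

\begin{proposition}\label{zero}
For every $\eta>0$ there is $\varepsilon>0$ such that, with high probability,
$|\Phi_{0,0}(h)|\le\varepsilon\sqrt N$ implies $q\le\eta$.
\end{proposition}
\Proof
Write $\Phi=\Phi_{0,0}$. Approximate solutions satisfy $|h|\le C_1\sqrt N$. For small
$\delta>0$ define
\[
\mathcal N=\int\gamma_{\delta^2}(\Phi(h))\,e^{NL}\,
\mathbf 1\{q\ge\eta/2,\ |h|\le2C_1\sqrt N\}\,dh .
\]

\emph{Lower bound.} Suppose that $|\Phi(h_0)|\le\varepsilon\sqrt N$ and $q(h_0)>\eta$. Put
$M=M(h_0)$ and substitute $h=h_0+\delta(M^TM+\iota)^{-1/2}g$. For standard Gaussian $g$,
with probability at least $1/2$, we have $|g|^2\le2N$ and
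$\av{(h-h_0)^4}\le C_\iota\delta^4$. On this set Taylor's formula gives
$|\Phi(h)|\le\delta|g|+(\varepsilon+C_\iota\delta^2)\sqrt N$. By Lemma \ref{uniform}(ii),
\[
N^{-1}\ln\mathcal N\ge-C\iota-C_\iota\delta-C\varepsilon/\delta-o(1).
\]
It therefore suffices to prove $\E[\mathcal N;\cA_N]\le e^{-cN}$, with $c$ independent of
the small parameter $\delta$. We can then choose $\iota,\delta,\varepsilon$ in this order,
and use Markov's inequality.

\emph{First moment.} Fix $h$, and put $X=h+\rho m$, $a=\av{Xm}\ge q$ and $r=\beta a$. The
vector $w=A^Tm$ has density $\gamma_{\beta q}$. Let $r'=\beta|w|^2/N$. Given $w$, the
vector $Jm$ equals $r'm/(\beta q)$ plus a Gaussian vector of covariance $r'$ on
$m^\perp$. The values with $|r'-r|>\sqrt\delta$ contribute at most
$\exp(-cN/\delta)$. For the others, the Chernoff bound for $|w|^2$ shows that the
expected integrand is at most $e^{C\sqrt\delta N}$ times
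\[
\gamma_r(X)\exp N\Big(\frac{a^2}{2qr}-\frac\alpha2(y-1-\ln y)+L\Big)
=\gamma_r(h)\exp\Big(\frac{N\alpha}2(x-1-\ln x)\Big).
\]
Here $y=r/(\alpha\beta^2q)$ and $x=\rho^2q/(\alpha r)$. For the equality we used
$\av{hm}=r/\beta-\rho q$, $\alpha/\rho=1/\beta-d$ and $y\kappa^2=1/x$.

Put $u=\sqrt{r/q}$. The bound on $\|J\|$ restricts $(q,r)$, up to $O(\sqrt\delta)$, to the
compact set
\begin{equation}\label{compact}
\eta/2\le q\le1,\qquad\sqrt\beta\le u\le\beta(1+\sqrt\alpha)<1 .
\end{equation}
By compactness, it is enough to prove the following at each point of this set. Under
$\gamma_r$, the probability that $(\av{m^2},\av{hm})$ is close to $(q,r/\beta-\rho q)$
decays with an exponential rate strictly larger than $\frac\alpha2(x-1-\ln x)$.

If $x=1$, this is Hoeffding's inequality, since the mean of $\tanh^2$ under $\gamma_r$ is
at most $r<q$. Otherwise we use the change of variables
$\int\gamma_r(h-\theta m)\prod_i(1-\theta D_i)\,dh=1$, valid for $\theta<1$. It bounds the
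rate from below by the infimum, over $D$ with $\av D=d$, of
\[
\theta\Delta-\frac{\theta^2}{2u^2}+\av{\theta D+\ln(1-\theta D)},\qquad
\Delta=\frac{\av{hm}}r-d=\frac\alpha\rho(1-x).
\]
Note that $x=\rho^2/(\alpha u^2)$.

If $x>1$, take $\theta=\Delta/(1+u^{-2})<0$. The last term is at least $-\theta^2/2$, so
the rate is at least
\[
\frac{\alpha(x-1)^2}{2(x+\rho^2/\alpha)}>\frac{\alpha(x-1)^2}{2(x+1)}\ge\frac\alpha2(x-1-\ln x).
\]

If $x<1$, take $\theta=u^2\Delta/2>0$. The arithmetic-geometric mean inequality and
(\ref{compact}) give
\[
\theta=\frac12\Big(\frac{\alpha u^2}\rho-\rho\Big)\le\frac{\alpha u^2}\rho-u\sqrt\alpha
=u\Big(\frac u\beta-\sqrt\alpha\Big)-du^2\le u-du^2 .
\]
Hence $1-\theta>du^2$, and the last term is at least
$-d\theta^2/(2(1-\theta))>-\theta^2/(2u^2)$. So the rate exceeds
\[
\frac{\theta^2}{u^2}=\frac{\alpha(1-x)^2}{4x}\ge\frac\alpha2(x-1-\ln x).\qquad\Box
\]

Next we follow one solution along the path. Given small constants $c_0,\varepsilon_0$, let
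$h_t$ be the continuous solution of $\Phi_{t,Y_t}(h_t)=0$ with $h_0=0$, and put
$m_t=\tanh h_t$. By the implicit function theorem, it is defined and adapted up to and
including the stopping time
\[
\tau=1\wedge\inf\{t:\ h_t\text{ is not }(c_0,\varepsilon_0)\text{-stable}\}.
\]
If $\tau<1$, then $\tau\le1-s_0$. Let $\hat P$ be the law under which $Y$ has drift
$A^Tm_t\mathbf 1_{t<\tau}$. Define the TAP free energy
\[
F=m\cdot AY+\frac s2|A^Tm|^2+N\av{\ln\cosh h-hm}-\frac p2\ln\kappa .
\]

\begin{lemma}\label{ito}
Up to time $\tau$ the following hold.
\begin{enumerate}
\item[(i)] $dm=\mathcal R\,dt+GA\,(dY-A^Tm\,dt)$, with $|D^{-1}\mathcal R|\le C$.
\item[(ii)] On $\{\tau\ge t\}$, the density of $\hat P$ with respect to Wiener measure on
$\cF_t$ is $\exp(F_t-F_0+o(N))$.
\item[(iii)] For each $\varepsilon>0$,
$\hat P\big(\sup_{t\le\tau}|\av{hm}+\rho-\alpha b|>\varepsilon\big)\le e^{-cN}$.
\end{enumerate}
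\end{lemma}
\Proof
Locally $m$ is a smooth function of $(t,Y)$, with $\nabla m=GA$. It\^o's formula gives
(i) with $\mathcal R=\cL m$, where $\cL=\partial_t+A^Tm\cdot\nabla+\frac12\nabla^2$. Apply
$\cL$ to the identity $\tanh^{-1}m+\rho m-sJm=AY$. The terms $Jm$ on the two sides
cancel. With $K=GJG$, what remains is
\[
(G^{-1}\mathcal R)_i=-m_i\Big(\frac{K_{ii}}{D_i^2}-\rho_s+\rho_q\frac{\tr K}N\Big)
-\frac{2\rho_q(Km)_i}N-\frac{2\rho_{qq}\,m_i\,(m\cdot Km)}{N^2}.
\]
Now $K_{ii}/D_i^2=(M^{-1}JM^{-T})_{ii}$, and
\begin{equation}\label{cancel}
\Gamma-\rho_s+\rho_q\Gamma\av{D^2}=0 .
\end{equation}
So Lemma \ref{uniform}(i) gives $|G^{-1}\mathcal R|\le C$. Since $G=DM^{-1}$, (i) follows.

The TAP equations say that $F$ is stationary in $m$. Hence $\nabla F=A^Tm$, and
\[
dF=A^Tm\cdot dY-\tfrac12|A^Tm|^2dt+\tfrac12\big(\tr GJ-N\alpha\beta d/\kappa\big)dt .
\]
Girsanov's theorem and Lemma \ref{uniform}(i) give (ii).

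The function $m\tanh^{-1}m$ has second derivative $2/(1-m^2)^2$, and its first derivative
times $1-m^2$ is bounded. So under $\hat P$ the drift of $\av{hm}+\rho$ is the left side of
(\ref{cancel}) plus $O(N^{-1/2})$, and its quadratic variation is $O(1/N)$. Its initial
value is $\alpha b$. This proves (iii). $\Box$

\begin{proposition}\label{stable}
There are $c_0,\varepsilon_0,c>0$ such that, with high probability,
$\hat P(\tau<1)\le e^{-cN}$.
\end{proposition}
\Proof
\emph{Propagation of stability.} Over a time interval of length $\delta$, the path moves
by at most $C\sqrt{\delta N}$, except with $\hat P$-probability $e^{-N}$. By
(\ref{isolation}) and continuity, a $(c,\varepsilon)$-stable solution then remains
$(c/2,\varepsilon/2)$-stable during the interval, provided $\delta$ is small in terms of
$c,\varepsilon$. At $t=0$ the solution $h=0$ is $(c_*,\varepsilon_*)$-stable for some
constants $c_*,\varepsilon_*$, because
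\begin{equation}\label{gap0}
1+\alpha b-\beta(1+\sqrt\alpha)^2=\frac{(1-\beta(1+\sqrt\alpha))^2}{1-\beta}>0 .
\end{equation}
This takes care of an interval $[0,t_0]$, where $t_0>0$ depends only on $\alpha,\beta$.

Put $\ell=\av{hm}$ and
\[
\bar r=\alpha b-\rho=\frac{\alpha b\,(t+s\beta q)}\kappa .
\]
We claim that there are $c_1,\varepsilon_1,\varepsilon_2,c$, depending only on
$\alpha,\beta$, such that for each $t\in[t_0,1-s_0]$
\begin{equation}\label{claim}
\E\Big[\hat P\big(\tau\ge t,\ |\ell-\bar r|\le\varepsilon_2,\ h_t\text{ is not }
(c_1,\varepsilon_1)\text{-stable}\big);\cA_N\Big]\le e^{-cN}.
\end{equation}
Take $c_0\le\frac14\min(1,c_*,c_1)$ and $\varepsilon_0\le\frac14\min(\varepsilon_*,\varepsilon_1)$.
The proposition then follows from (\ref{claim}) on a fine fixed grid of times, together
with Markov's inequality, Lemma \ref{ito}(iii) and the propagation of stability.

\emph{The exponent.} By Lemma \ref{ito}(ii), up to a factor $e^{o(N)}$, we may take $Y_t$
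with density $\gamma_t$ and sum $e^{F-F_0}$ over all solutions with the stated properties.
Write the TAP equations as a system for $(h,\zeta)$:
\[
\zeta=Y+sA^Tm,\qquad A\zeta=X:=h+\rho m .
\]
Its Jacobian determinant is $\det M$. We apply the Kac--Rice formula \cite{AW}, and bound
$|\det M|$ by Lemma \ref{uniform}(ii).

Put $r=\beta|\zeta|^2/N$, $a=\av{Xm}=\ell+\rho q$ and $w=A^Tm$. The density of $A\zeta$ at
$X$ is $\gamma_r(X)$. Given $A\zeta=X$, we have $w\cdot\zeta=Na$, and the part of $w$
orthogonal to $\zeta$ has covariance $\beta q$. The density of $Y$ and the first two terms
of $F$ contribute
\begin{equation}\label{tilt}
\gamma_t(\zeta-sw)\,e^{w\cdot\zeta-s|w|^2/2}
=(2\pi t)^{-p/2}\exp\Big(\frac{Na}t-\frac{Nr}{2\beta t}-\frac{s|w|^2}{2t}\Big).
\end{equation}
Integrate over $w$ and over the direction of $\zeta$. Let $n_r$ be the product probability
measure on $\R^N$ with one-site density $e^{-r/2}\cosh(h)\gamma_r(h)$. The left side of
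(\ref{claim}) is then at most
\begin{equation}\label{KR}
e^{o(N)}\int_0^\infty\frac{dr}r\int_{|\ell-\bar r|\le\varepsilon_2}e^{N\Xi}\,\Pi(h,r)\,dn_r(h),
\end{equation}
where
\[
\Xi=\frac r2-\ell-\frac{2\rho\ell+\rho^2q}{2r}+\frac at-\frac r{2\beta t}-\frac{s\beta a^2}{2tr}
+\frac\alpha2\Big(1+\ln\frac r{\bar r}\Big)+\rho d .
\]
Here $\Pi$ is the probability that $\|J\|\le C$ and $h$ is not stable, under the conditional
law of $A$ tilted by (\ref{tilt}). Under this law,
\begin{equation}\label{condJ}
J=\frac{\beta XX^T}{Nr}+\Sigma^{1/2}J'\Sigma^{1/2},\qquad
\Sigma=I-\frac{s\beta}{t+s\beta q}\,\frac{mm^T}N ,
\end{equation}
where $J'$ is a synaptic matrix with $p-1$ fresh patterns.

Suppose $\ell=\bar r$, and put $\psi=\alpha+\rho d$. Then $s\beta\psi=\rho$ and
$a=\bar r/\beta-t\psi$. Substituting,
\[
\Xi=-\frac12\Big(\lambda_1r+\frac{\lambda_2}r\Big)+\frac\alpha2\ln\frac r{\bar r}+\lambda_1\bar r-\frac\alpha2,
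\]
with
\[
\lambda_1=\frac1{\beta t}-1,\qquad
\lambda_2=2\rho\bar r+\rho^2q+\frac{s\beta a^2}t=\lambda_1\bar r^2-\alpha\bar r .
\]
The last equality reduces to $\bar r+\rho=\alpha b$. Both $\lambda_j$ are bounded below by a
positive constant. So $\Xi$ is strictly concave in $\ln r$, and its maximum is $0$, attained
at $r=\bar r$. For $|\ell-\bar r|\le\varepsilon_2$ the error is $O(\varepsilon_2(1+1/r))$.

Fix a small tolerance and take $\varepsilon_2$ much smaller. Up to an exponentially small
term in (\ref{KR}), we may then assume that $r$ is within the tolerance of $\bar r$. We may
also assume that the empirical law of $h$ is within the tolerance of the one-site law of
$n_r$, in the quadratic Wasserstein distance. It remains to bound $\Pi$ for such $(h,r)$.

\emph{The Hessian.} By (\ref{condJ}), $D^{-1}+B=K+\rho\Sigma-s\Sigma^{1/2}J'\Sigma^{1/2}$,
where at $r=\bar r$
\[
K=D^{-1}-\frac\rho{r\psi}\frac{XX^T}N+\Big(\frac{\rho^3}{\alpha r}-\frac{\rho^2}\alpha\Big)\frac{mm^T}N .
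\]
The Cauchy--Schwarz inequality gives $XX^T/\psi\le hh^T/(\rho d)+\rho^2mm^T/\alpha$. Since
$\rho^2<\alpha$,
\[
K\ge D^{-1}-\frac{hh^T}{Nrd}-\frac{mm^T}N .
\]
Thus $K\ge cD^{-1}$ if the Gram matrix of $D^{1/2}h/\sqrt{Nrd}$ and $D^{1/2}m/\sqrt N$ is
strictly less than $I$. We compute this matrix at zero tolerance. Let $E_*$ be the expectation
for the density proportional to $\gamma_r(h)/\cosh h$ on $\R$. Put $x=E_*(hm)>0$ and
$y=E_*m^2$. Integration by parts gives $E_*h^2/r=1-x$ and $x/r=1-2y$. So $I$ minus the Gram
matrix equals
\[
\begin{pmatrix}x&-x\sqrt{d/r}\\-x\sqrt{d/r}&1-dy\end{pmatrix},
\]
whose determinant is $x(1-d+dy)>0$. The margin is uniform, because $r$ stays in a compact
subset of $(0,\infty)$.

The margin survives a small tolerance. It also survives the replacement of $h$ by a fixed $h'$
with $|h'-h|\le\varepsilon_1\sqrt N$. Indeed $\rho$ and the rank-one term of $B$ change by
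$O(\varepsilon_1)$, and the Gram matrix changes little when $D$ is replaced by $D(h')$, by
uniform integrability of $h^2$. Lemma \ref{edge} therefore gives $S(h')\ge2c_1$ with
probability at least $1-e^{-cN}$, where $c_1$ and $c$ do not depend on the small parameter
$\varepsilon_1$.

Finally, $h'$ differs from $h$ by more than $\sqrt{\varepsilon_1}$ in at most $\varepsilon_1N$
coordinates. So the matrices $D(h')^{1/2}$ have a net of mesh $2\sqrt{\varepsilon_1}$, in
operator norm, with $\exp(CN\varepsilon_1\ln(1/\varepsilon_1))$ points. Within that mesh, $S$
changes by $O(\sqrt{\varepsilon_1})$. For small $\varepsilon_1$ a union bound gives
$\Pi\le e^{-cN/2}$. This proves (\ref{claim}). $\Box$

\section{Nearly stationary distributions}\label{meta}

We now show that a distribution with small Fisher information is described by approximate TAP
solutions, however exceptional its support may be. The argument is deterministic for
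$A\in\cA_N$.

Let $s\ge s_0$ and $|Y|\le K\sqrt N$, and let $K_1$ be a large constant depending only on
$\alpha,\beta$. Given $z$, let $z^0$ be its projection on the ball of centre $Y$ and radius
$2K_1\sqrt N$. Put $h^0=Az^0$ and $\rho_0=0$. Let $m^k,D_k,q_k,d_k$ be the quantities attached
to $h^k$, and iterate:
\begin{gather*}
\lambda_{k+1}=1/s-\beta d_k\ge1-\beta,\qquad\rho_{k+1}=\alpha\beta/\lambda_{k+1},\\
\lambda_{k+1}z^{k+1}=Y/s+A^Tm^k-\beta d_kz^k,\qquad h^{k+1}=Az^{k+1}-\rho_{k+1}m^k .
\end{gather*}
For fixed $k$, the iterates are Lipschitz in $(z,Y,\sqrt N t)$, uniformly in $N$. Define
\[
g_k(z)=N^{-1/2}|\Phi_{t,Y}(h^k)|+\big(N^{-1/2}|z-Y|-K_1\big)_+ .
\]

\begin{proposition}\label{amp}
For all $\varepsilon,K>0$ there are $k$ and $\eta>0$ with the following property, uniformly in
$s\ge s_0$ and $|Y|\le K\sqrt N$. Let $\pi=\varphi^2\nu_{t,Y}$ be a probability measure, with
$\varphi$ bounded and Lipschitz and $I_\pi:=4\nu_{t,Y}(|\nabla\varphi|^2)\le\eta N$. Then
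\[
\pi(g_k>\varepsilon)\le\tfrac12,\qquad\big|\pi(z-Y-sA^Tm^k)\big|\le\varepsilon\sqrt N .
\]
\end{proposition}
\Proof
We choose $k$ at the end, in terms of $\varepsilon$. Arguing by contradiction, it suffices to
treat a sequence with $I_\pi=o(N)$.

\emph{Integration by parts.} For a vector field $\xi$ put
$\nabla^*\xi=\xi\cdot\nabla V-\operatorname{div}\xi$, so that
$\pi(\nabla^*\xi)=\pi(\xi\cdot\nabla\ln\varphi^2)$. Take $\xi=\chi\,(z-Y)$, where $\chi$ rises
from $0$ to $1$ as $|z-Y|/\sqrt N$ goes from $K_1-1$ to $K_1$. For large $K_1$ this gives
$\pi(\chi|z-Y|^2)\le C(1+I_\pi)=o(N)$. Multiplying $\varphi$ by a cutoff, we may thus assume that
$z^0=z$ on the support of $\pi$, and that the second term of $g_k$ tends to zero.

We write $\simeq$ for equality up to an error that is $o(1)$ for scalars and $o(\sqrt N)$ for
vectors, in $L^2(\pi)$. We apply $\nabla^*$ to matrices row by row. The matrices $W$ below are
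finite sums of words. Their diagonal factors are bounded Lipschitz vector functions of $z$, and
their coefficients are bounded and $C/\sqrt N$-Lipschitz. For such $W$, and for Lipschitz $w$ with
$|w|\le C\sqrt N$,
\begin{equation}\label{rules}
|\pi(\nabla^*W)|=o(\sqrt N),\qquad N^{-1}\,w\cdot\nabla^*W\simeq N^{-1}\tr\big(W(\nabla w)^T\big).
\end{equation}
The first statement is integration by parts. In the second, the difference of the two sides is
$N^{-1}\nabla^*\xi$ with $\xi=W^Tw$, and $|\xi|+\|\nabla\xi\|_{\HS}\le C\sqrt N$. Use
$\varphi\nabla^*\xi=\nabla^*(\varphi\xi)+\xi\cdot\nabla\varphi$ and the standard bound
\[
\nu_{t,Y}\big((\nabla^*\xi')^2\big)\le\nu_{t,Y}\big(\|\nabla\xi'\|_{\HS}^2+\xi'\cdot(\mathrm{Hess}\,V)\xi'\big).
\]
They give $\pi((\nabla^*\xi)^2)\le CN(1+I_\pi)=o(N^2)$.

\emph{The increments.} Put
\[
u_k=z^k-z^{k+1},\quad e_k=m^k-m^{k+1},\quad\Delta_k=\rho_{k+1}-\rho_k,\quad
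X_k=h^k-h^{k+1}-\Delta_km^k .
\]
The iteration gives $\lambda_{k+1}u_k=(z^k-Y)/s-A^Tm^k$, and hence
\begin{equation}\label{increments}
\lambda_1u_0=\nabla V,\qquad X_k=Au_k-\rho_ke_{k-1},\qquad
\lambda_{k+2}u_{k+1}=A^Te_k-\beta d_ku_k .
\end{equation}
Consider the function
\[
T(h,h',\Delta)=\frac1{\cosh h\cosh h'}\int_0^1\cosh\big(\theta(h-h')\big)e^{\Delta(1-\theta^2)/2}d\theta .
\]
For bounded $\Delta$, it is bounded with bounded derivatives. Integrating a total derivative in
$\theta$ shows that
\begin{equation}\label{stein}
(h-h'-\Delta\tanh h)\,T-\Delta\,\partial_hT=\tanh h-\tanh h'.
\end{equation}
Let $T_k=\diag T(h^k,h^{k+1},\Delta_k)$. In imitation of (\ref{increments}), define
\[
\lambda_1W_0=I,\qquad U_k=AW_k-\rho_kT_{k-1}U_{k-1},\qquad
\lambda_{k+2}W_{k+1}=A^TT_kU_k-\beta d_kW_k .
\]

Up to matrices of bounded rank and norm, the Jacobians of $z^k$ and $h^k$ are $Z_k$ and $H_k$,
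where $Z_0=I$, $H_0=A$ and
\[
\lambda_{k+1}Z_{k+1}=A^TD_kH_k-\beta d_kZ_k,\qquad H_{k+1}=AZ_{k+1}-\rho_{k+1}D_kH_k .
\]
In each of these two recursions, the subtracted term cancels the pairing of the new letter with its
neighbour. By induction, the planar value of a product containing $Z_k$ or $H_k$ involves only
pairings with no pair inside that factor. The longest words in $Z_k$ and $W_k$ have $2k$ letters,
and those in $H_k$ and $U_k$ have $2k+1$. So pairing against a shorter word gives zero, and for
equal lengths only the fully nested pairing survives. Lemma \ref{uniform}(iii) yields
\begin{equation}\label{pairings}
\begin{aligned}
\diag(U_kH_k^T)&\simeq\Gamma_k\mathbf 1,&\diag(U_kH_{k+1}^T)&\simeq0,\\
N^{-1}\tr W_kZ_k^T&\simeq\Gamma_k/\beta,\qquad&N^{-1}\tr W_kZ_{k+1}^T&\simeq0,
\end{aligned}
\end{equation}
where $\Gamma_0=\alpha\beta/\lambda_1$ and
$\Gamma_{k+1}=\alpha\beta^2\av{T_kD_k}\Gamma_k/(\lambda_{k+1}\lambda_{k+2})$.

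\emph{Induction.} We claim that, for every $k$,
\[
\Gamma_k\simeq\Delta_k,\qquad u_k\simeq\nabla^*W_k,\qquad X_k\simeq\nabla^*U_k,\qquad
e_k\simeq\nabla^*(T_kU_k).
\]
The first two relations are exact for $k=0$. Derivatives of the scalar coefficients are negligible.
So the third relation follows from the second, from the fourth at $k-1$, and from
(\ref{increments}). For the fourth, the product rule, (\ref{pairings}) and (\ref{stein}) give
\[
\nabla^*(T_kU_k)\simeq T_kX_k-\Delta_k\,\partial_hT(h^k,h^{k+1},\Delta_k)=e_k .
\]
The second relation at $k+1$ now follows from (\ref{increments}). By (\ref{rules}) and
(\ref{pairings}), $\av{e_km^{k+1}}\simeq0$ and $\av{e_km^k}\simeq\Delta_k\av{T_kD_k}$. Therefore
\[
q_k-q_{k+1}\simeq\av{e_k^2}\simeq\Delta_k\av{T_kD_k},\qquad
\Delta_{k+1}=\frac{\alpha\beta^2(q_k-q_{k+1})}{\lambda_{k+1}\lambda_{k+2}}\simeq\Gamma_{k+1},
\]
which closes the induction.

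\emph{Contraction.} The same rules give $\av{X_ke_k}\simeq\Delta_kd_k$ and
$|u_k|^2/N\simeq\Delta_k/\beta$. Since $\tanh$ is increasing and $1$-Lipschitz,
\[
\av{e_k^2}\le\av{(h^k-h^{k+1})e_k}\simeq\Delta_kd_k+\Delta_k(q_k-q_{k+1})=\Delta_kd_{k+1}.
\]
Thus $0\le\Delta_{k+1}\le\alpha b^2\Delta_k$, up to errors that tend to zero. So $\Delta_k$,
$|u_k|^2/N$ and $\av{e_k^2}$ are asymptotically at most $C(\alpha b^2)^k$, with $C$ independent of
$k$. Finally,
\[
\Phi_{t,Y}(h^k)=s\lambda_{k+1}Au_k+\Delta_km^k-\rho_ke_{k-1},\qquad
z-Y-sA^Tm^k=\sum_{j<k}u_j+s\lambda_{k+1}u_k ,
\]
and $|\pi(u_j)|=o(\sqrt N)$ by (\ref{rules}). Both conclusions hold for large $k$. $\Box$

\section{The logarithmic Sobolev inequality}\label{lsi}

Fix patterns in $\cA_N$ that satisfy the conclusions of Propositions \ref{zero} and \ref{stable}.
For $t\le\tau$, the error in the drift is
\[
R^f_t=v^f_t-A^Tm_t .
\]
We first show that the TAP solution stays stable under $P_f$.

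\begin{proposition}\label{exit}
For all $f$ we have $P_f(\tau<1)\le C(1+I(f))/N$. Moreover $P_1(\tau<1)\le e^{-cN}$.
\end{proposition}
\Proof
Take $\varepsilon$ small and $K$ large, and let $k,\eta$ be given by Proposition \ref{amp}. By that
proposition, each bounded Lipschitz $\varphi$ that vanishes on $\{g_k\le\varepsilon\}$ satisfies
\[
\eta N\,\nu_{t,Y}(\varphi^2)\le4\,\nu_{t,Y}(|\nabla\varphi|^2).
\]
Let $\chi=\min(1,(g_k-\varepsilon)_+/\varepsilon)$, so that $|\nabla\chi|^2\le C/N$. Put
$I_t=E_f[\,|\nabla\ln f^2|^2\,|\cF_t]$, a martingale with mean $I(f)$. The choice $\varphi=f\chi$
gives
\[
P_f(g_k>2\varepsilon\,|\,\cF_t)\le C(1+I_t)/N\qquad\text{if }|Y_t|\le K\sqrt N .
\]
The choice $\varphi=e^{aN\chi}-1$, with $a>0$ small, gives $\nu_{t,Y}(\varphi^2)\le1$. So for $f=1$
the same conditional probability is at most $e^{-cN}$.

Take a grid of small fixed mesh $\delta$ in $[0,1-s_0]$. Let $\cB$ be the event that one of the
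following occurs:
\begin{itemize}
\item at some grid time, $|Y_t|\le K\sqrt N$ and $g_k>2\varepsilon$;
\item the Brownian bridge exceeds $C\sqrt N$, or oscillates by more than $C\sqrt{\delta N}$ in a grid
interval.
\end{itemize}
Then $P_f(\cB)\le C(1+I(f))/N$ and $P_1(\cB)\le e^{-cN}$.

Outside $\cB$, the condition at $t=0$ gives $|z|\le(K_1+1)\sqrt N$. Hence $|Y_t|\le K\sqrt N$ for all
$t$. For small $\delta$, it follows that $|\Phi_{t,Y_t}(h^k)|\le3\varepsilon\sqrt N$ for all
$t\le1-s_0$. At $t=0$, Proposition \ref{zero} and the equation itself give
$|h^k|<\varepsilon_0\sqrt N/2$, if $\varepsilon$ is small. The iterate $h^k$ is continuous in $t$, so
by (\ref{isolation}) it cannot leave the neighbourhood of $h_t$:
\[
|h^k-h_t|\le C_2\,\varepsilon\sqrt N\qquad\text{for }t\le\tau\wedge(1-s_0).
\]
Here $C_2$ does not depend on $\varepsilon$.

Let $\tau_1$ be the minimum of $\tau$, of $1-s_0$, and of the first time at which
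$P_f(\cB|\cF_t)\ge\varepsilon$ or $I_t\ge\eta N$. For $t<\tau_1$, apply the second conclusion of
Proposition \ref{amp} to the conditional law of $z$. With (\ref{drift}) and the last display, this
gives $|R^f_t|\le C_3\varepsilon\sqrt N$, where $C_3$ does not depend on $\varepsilon$. By Girsanov's
theorem and the Cauchy--Schwarz inequality,
\[
P_f(\tau=\tau_1)\le e^{C_3^2\varepsilon^2N/2}\,\hat P(\tau<1)^{1/2}\le e^{-cN}
\]
for small $\varepsilon$. By Doob's inequality,
$P_f(\tau_1<\tau<1)\le P_f(\cB)/\varepsilon+I(f)/(\eta N)$. $\Box$
\medskip

\noindent\textbf{Proof of Theorem \ref{thLSI}}\newline
\emph{A backward estimate.} The drift $v^f$ is a $P_f$-martingale. By Lemma \ref{ito}(i), so is
\begin{equation}\label{bsde}
R^f_{t\wedge\tau}+\int_0^{t\wedge\tau}A^T\big(\mathcal R+GAR^f\big)\,dt'.
\end{equation}
Since $|\mathcal R|+\|G\|\le C$, Gronwall's lemma, applied backwards in time, gives
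$|R^f_{t\wedge\tau}|\le C(1+E_f[\,|R^f_\tau|\,|\cF_t])$. At $t=1$ the TAP equations are exact, as they
read $h_1=Az$. So (\ref{drift}) gives
$|R^f_\tau|\le I_\tau^{1/2}+C\sqrt N\,\mathbf 1_{\tau<1}$. Proposition \ref{exit} now yields
\begin{equation}\label{back}
E_f|R^f_{t\wedge\tau}|^2\le C(1+I(f)),\qquad
|R^1_{t\wedge\tau}|\le C\big(1+\sqrt N\,P_1(\tau<1|\cF_t)\big).
\end{equation}

\emph{The entropy.} Let $\tau'$ be the minimum of $\tau$ and of the first time at which
$P_1(\tau<1|\cF_t)\ge N^{-1/2}$. Then $|R^1|\le C$ up to $\tau'$, and $P_1(\tau'<1)\le e^{-cN}$ by
Doob's inequality. By (\ref{back}), the relative entropy of $P_f$ with respect to $P_1$ on
$\cF_{\tau'}$ is
\[
\frac12E_f\int_0^{\tau'}|R^f_t-R^1_t|^2dt\le C(1+I(f)).
\]
The entropy inequality then gives $P_f(\tau'<1)\le C(1+I(f))/N$. After $\tau'$ we use the bound
$|v^f_t-v^1_t|^2\le2I_t+CN$, which follows from (\ref{drift}). So (\ref{entropy}) gives
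\begin{equation}\label{defective}
\Ent_\nu f^2\le C\,\nu\big(f^2+|\nabla f|^2\big).
\end{equation}
By homogeneity and approximation, this holds for all Lipschitz $f$.

\emph{The Poincar\'e inequality.} Work under $P_1$. The martingale (\ref{bsde}) has differential
$(\nabla v^1-A^TGA)\,dW$. Both $R^1$ and its drift are bounded up to $\tau'$, so
\begin{equation}\label{bmo}
E_1\Big[\int_{t\wedge\tau'}^{\tau'}\|\nabla v^1-A^TGA\|^2_{\HS}\,dt'\,\Big|\,\cF_t\Big]\le C .
\end{equation}
By the energy (John--Nirenberg) inequality \cite{kazamaki}, the integral in (\ref{bmo}) has a bounded
exponential moment. Hence
\[
P_1\Big(\int_0^{\tau'}\|\nabla v^1\|\,dt\ge x\Big)\le Ce^{-cx^2}.
\]

Let $f$ be bounded and Lipschitz, and put $\mathcal V_t=\Var(f(z)|\cF_t)$. The drift of $\mathcal V_t$
is $-s^{-2}|\Cov(f,z|\cF_t)|^2$, and $\Cov(z|\cF_t)=sI+s^2\nabla v^1$. Therefore
$\mathcal V_t\exp\int_0^t(1/s+\|\nabla v^1\|)$ is a submartingale. Stop it at $\tau'$, at $1-s_0$, or when
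$\int\|\nabla v^1\|$ reaches $x$, whichever comes first. At $s=s_0$ we have $\mathrm{Hess}\,V\ge1/(2s_0)$,
so the Bakry--\'Emery criterion \cite{BGL} applies to $\nu_{t,Y}$. We obtain
\begin{equation}\label{weak}
\Var_\nu f\le Ce^x\Big(\nu(|\nabla f|^2)+\|f\|_\infty^2\big(e^{-cx^2}+e^{-cN}\big)\Big).
\end{equation}

Now let $\nu(f)=0$, $\nu(f^2)=1$ and $\nu(|\nabla f|^2)\le1$. By (\ref{defective}), $f^2$ has bounded
entropy. So the truncation of $f$ at a large constant level has variance at least $1/2$. Apply
(\ref{weak}) to this truncation, with $x$ a large constant. For large $N$ we get
$\nu(|\nabla f|^2)\ge c$, which is the Poincar\'e inequality. Rothaus' lemma \cite{BGL} states that
$\Ent_\nu f^2\le\Ent_\nu(f-\nu f)^2+2\Var_\nu f$. Together with (\ref{defective}), it completes the
proof. $\Box$
\medskip

\noindent\textbf{Proof of Theorem \ref{thMix}}\newline
The entropy inequality follows from Theorem \ref{thLSI} and Proposition \ref{transfer}. Expanding it
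around $F=1$ gives $t_{\rm rel}\le C$. By convexity of the entropy, it also shows that each step contracts
the relative entropy by a factor $1-1/(CN)$. The initial relative entropy is at most
$N(\ln2+\|J\|/2)$. Pinsker's inequality gives the bound on $t_{\rm mix}$. $\Box$
\medskip

\noindent\textbf{Proof of Theorem \ref{thSlow}}\newline
Linear test functions show that $t_{\rm rel}\ge\|\Cov_\omega\sigma\|$. Let $\mathsf C_t$ be the covariance
of the neurons given $\cF_t$. Then $\Cov_\omega\sigma\ge E_1\mathsf C_t$ and $\nabla v^1=A^T\mathsf C_tA$.

Fix small $\delta,t_1>0$. Let $\Pi$ be the spectral projection of $J$ on
$[\beta(1+\sqrt\alpha)^2-\delta,\infty)$. By the Marchenko--Pastur law, its rank is at least $c_\delta N$
with high probability. By (\ref{bmo}), there is $t\le t_1$ such that
\[
E_1\big[\,|\tr\Pi(\mathsf C_t-G_t)|\,;\,\tau'=1\big]\le C\sqrt{N/t_1}=o(N).
\]
With $P_1$-probability tending to one, (\ref{isolation}) at time zero gives $|h_t|\le C\sqrt{t_1N}$. Hence
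$\|G_t-G_0\|_{\HS}\le C\sqrt{t_1N}$, where $G_0=(1+\alpha b-J)^{-1}$. It follows that
\[
\|\Cov_\omega\sigma\|\ge\frac{\tr\Pi G_0}{\tr\Pi}-C_\delta\sqrt{t_1}-o(1).
\]
Let $t_1\to0$, then $\delta\to0$, and use (\ref{gap0}). $\Box$

\section{Conclusion}\label{concl}

For Gaussian patterns, the region $\beta(1+\sqrt\alpha)<1$ is ergodic in the dynamical sense. No initial
configuration is remembered for more than $O(\ln N)$ updates per neuron. The same condition appears in
three places in the proof: it makes the bulk of the TAP Hessian positive, it excludes nontrivial TAP
solutions at zero field, and it makes the iteration contract.

Several questions remain open. The counts of section \ref{tap} use the Gaussian law of the patterns in an
essential way, so binary patterns are not covered. We have not estimated how our upper bound grows near the
critical line, and we do not know whether the exponent $2$ of Theorem \ref{thSlow} is exact. The dynamics on
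the line and beyond it is not treated here.

\end{document}
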